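# A Short Proof for the Exact Computation of the Global Optimum of a Multivariate Polynomial

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safey El Din (ISSAC 2008) showed that the supremum over $\mathbb{R}^n$ of a rational polynomial $f$ of degree $D$ is either infinite or a generalized critical value of $f$, and that a probabilistic algorithm finds it in $\mathcal{O}(n^7D^{4n})$ arithmetic operations. We give a short proof of both statements. We subtract from $f$ a small multiple of one explicit polynomial whose critical values are distinct. This produces two univariate polynomials $q$ and $h$. The supremum is the first real root of $q$ to the right of all real roots of $h$, and it is infinite if there is no such root. The resulting algorithm is deterministic and uses $\mathcal{O}(n^5D^{4n})$ arithmetic operations and comparisons in $\mathbb{Q}$. It returns a finite supremum as $q$ together with a rank among the real roots of $q$. As in the original bound, the cost of isolating these roots by rational numbers is not counted.

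**Keywords.** Global optimization, penalization, critical values, complexity.

## 1. INTRODUCTION

Throughout, $f\in\mathbb{Q}[X_1,\dots,X_n]$ has degree $D\ge1$, and $f^*=\sup_{x\in\mathbb{R}^n}f(x)\in\mathbb{R}\cup\{+\infty\}$.

**Motivation and description of the problem.** One would like to read $f^*$ off the critical values of $f$. There are three obstacles.

- The supremum need not be attained, as for $-X^2-(XY-1)^2$.
- The critical points may form an infinite set.
- A real critical value may come only from non-real points. For instance, $-(X^2+1)^2$ has the critical value $0$, but its maximum is $-1$.

Safey El Din [16] overcomes these obstacles with four substantial tools: the fibration theorem of Kurdyka, Orro and Simon [12], an algorithm for asymptotic critical values, an emptiness test for real hypersurfaces based on polar varieties, and the geometric resolution algorithm. We show that a single penalty term removes all three obstacles, so that none of these tools is needed.

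**Main results.** The main result of [16] consists of a characterization of $f^*$ (Theorems 5 and 6 there) and an algorithm with a complexity bound (Theorem 7 there). Theorem 1 and Corollary 1 below give the characterization. Theorem 3 gives the algorithm, in a stronger form:

*A deterministic algorithm decides whether $f^*$ is finite and, if so, returns a non-zero $q\in\mathbb{Q}[T]$ and an integer $i$ such that $f^*$ is the $i$-th real root of $q$. It uses $\mathcal{O}(n^5D^{4n})$ arithmetic operations and comparisons in $\mathbb{Q}$.*

Real roots are numbered in increasing order, without multiplicity. Remark 1 discusses the passage from the rank $i$ to an isolating interval.

The idea is to maximize $f-\varphi/s$ and let $s\to\infty$. The penalty $\varphi$ has higher degree than $f$, which removes the first two obstacles. It also has pairwise distinct critical values, and $sf-\varphi$ inherits this property for all but finitely many $s$. Complex conjugation then removes the third obstacle. Finally, the critical points of $\varphi$ are rational and known in advance, so the only system solving required is Newton's iteration on power series.

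Beyond calculus and univariate resultants, correctness rests on two textbook facts, recalled in Section 3. The operation count also uses standard univariate algorithms, recalled in Section 5.

**Related works.** Berthomieu, Ferguson and Safey El Din [2] keep the scheme of [16] and supply a new algorithm for asymptotic critical values. Greuet and Safey El Din [9] allow equality constraints under regularity assumptions, at a cost essentially cubic in a Bézout-type bound. Both algorithms are probabilistic, and both rely on generic coordinates and multivariate emptiness tests.

Our starting point is due to Hanzon and Jibetean [10]. They add a penalty of higher degree, note that the gradient equations become a Gröbner basis, and recover a possibly unattained optimum by following eigenvalues to their limits. Reading limits off an extreme coefficient is also the device of Canny's generalized characteristic polynomial [3]. Parrilo and Sturmfels [14] discuss the optimum as an extreme real eigenvalue.

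Jeronimo and Perrucci [11] deform to a polynomial in separated variables, apply Newton lifting and finish with Thom encodings, as we do. Their algorithm allows constraints, but it is probabilistic and assumes that the set of minimizers has a compact connected component. Meiburg [13, Section 3] studies the zeros of certain coercive quartics. He uses a penalty with geometric weights to make all critical values distinct, so that real values come from real points, and he also follows formal branches by Newton's iteration. His proof of distinctness is 2-adic.

Theorem 1 is also known to follow from Ekeland's variational principle [6], and our proof is the usual penalization form of that argument.

What we add is the penalty of Lemma 1, which plays all these roles at once in every degree, and the formula of Theorem 2, which treats attained, unattained and infinite suprema alike.

**Conclusions and perspectives.** The proof needs no generic choice, no parametrization of a solution set and no multivariate emptiness test. In particular, the certified $D^{\mathcal{O}(n)}$ bound, obtained in [16] under an assumption on random choices, follows without that assumption. We do not compute the whole set of generalized critical values, which is an intermediate step in [16]. The algorithm has not been implemented, and we make no claim about its bit complexity or practical speed.

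**Plan of the paper.** Section 2 constructs the penalty and characterizes $f^*$. Section 3 computes the critical values of the penalized polynomial. Section 4 gives the algorithm and its proof, and Section 5 counts operations.

## 2. PROPERTIES OF THE PENALTY AND GENERALIZED CRITICAL VALUES

**Notation 1.** Fix an even integer $d\ge4$ with $d>D$. Put $N=(d-1)^n$ and $\Gamma=\{2,4,\dots,2^{d-1}\}^n$, a set of $N$ points. Define $p\in\mathbb{Z}[Y]$ by
$$p'(Y)=d!\prod_{j=1}^{d-1}(Y-2^j),\qquad \min_{1\le j<d}p(2^j)=1,$$
and set
$$B=1+\max_{1\le j<d}p(2^j),\qquad \varphi=\sum_{i=1}^nB^i\,p(X_i).$$

**LEMMA 1.**

*a) There is $c>0$ such that $\varphi(x)\ge c\,(1+\|x\|)^d$ on $\mathbb{R}^n$.*

*b) The set of critical points of $\varphi$ is $\Gamma$. At each of them the Hessian matrix is diagonal and invertible.*

*c) The values $\varphi(a)$, $a\in\Gamma$, are pairwise distinct.*

PROOF. The polynomial $p$ has even degree $d$, a positive leading coefficient and minimum $1$ on $\mathbb{R}$. This gives a). The roots of $p'$ are simple, which gives b).

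For c), we use the identity
$$(y-2^{d-1})\,p'(2y)=2^{d-1}(y-1)\,p'(y).$$
It shows that $|p'(2y)|\ge|p'(y)|$ for $2\le y\le2^{d-2}$. Put $\Delta_j=p(2^{j+1})-p(2^j)$. Since $p'$ has constant sign between consecutive roots,
$$|\Delta_{j+1}|=2\int_{2^j}^{2^{j+1}}|p'(2y)|\,dy\ \ge\ 2|\Delta_j|>0\qquad(1\le j\le d-3).$$
In a sum of consecutive $\Delta_j$, the last term therefore outweighs all the others together. So $p(2),\dots,p(2^{d-1})$ are distinct integers in $[1,B-1]$, and the digits of $\varphi(a)$ in base $B$ determine $a$. $\square$

Let $S$ be a new variable, let $g=Sf-\varphi$, and write $g_s=sf-\varphi$. By Lemma 1a) and $d>D$, each $g_s$ with $s$ real attains its maximum on $\mathbb{R}^n$. For $s>0$, put
$$m(s)=\frac1s\max_{\mathbb{R}^n}g_s=\max_{\mathbb{R}^n}\Big(f-\frac{\varphi}{s}\Big).$$

**LEMMA 2.** *The function $m$ is continuous, $m(s)<f^*$ for all $s>0$, and $m(s)\to f^*$ as $s\to\infty$.*

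PROOF. The function $s\,m(s)$ is a finite-valued supremum of affine functions of $s$. Hence it is convex, and so continuous. Since $\varphi>0$, we have $m(s)<f^*$. Finally, $m(s)\ge f(x)-\varphi(x)/s$ for every $x$, so $\liminf m(s)\ge f^*$. $\square$

**DEFINITION 1** [12]. *A real number $e$ is a* generalized critical value *of $f:\mathbb{R}^n\to\mathbb{R}$ if it is the value of $f$ at a real critical point, or if there are $x_k\in\mathbb{R}^n$ with $\|x_k\|\to\infty$, $f(x_k)\to e$ and $\|x_k\|\,\|\nabla f(x_k)\|\to0$.*

**THEOREM 1.** *The supremum $f^*$ is finite if and only if it is a generalized critical value of $f$.*

PROOF. Only the direct implication needs proof. Let $x_k$ maximize $g_k$, for $k=1,2,\dots$ Then
$$m(k)<m(k)+\varphi(x_k)/k=f(x_k)\le f^*.$$
By Lemma 2, $f(x_k)\to f^*$ and $\varphi(x_k)/k\to0$. Moreover, $\nabla f(x_k)=\nabla\varphi(x_k)/k$, and $\nabla\varphi$ has degree $d-1$. Lemma 1a) thus gives a constant $C$ such that
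$$(1+\|x_k\|)\,\|\nabla f(x_k)\|\le C\,\varphi(x_k)/k\longrightarrow0.$$
Either $\|x_k\|\to\infty$, or a subsequence converges to a critical point with value $f^*$. $\square$

**COROLLARY 1.** *Let $r_0<e_1<r_1<\dots<e_\ell<r_\ell$ be real numbers such that every generalized critical value of the non-constant polynomial $f$ is among the $e_j$. For $1\le i\le \ell$, we have $f^*=e_i$ if and only if $f$ takes the value $r_{i-1}$ on $\mathbb{R}^n$ and none of the values $r_i,\dots,r_\ell$. If no $i$ has this property, then $f^*=+\infty$.*

PROOF. Put $e_0=-\infty$ and $e_{\ell+1}=+\infty$. The set $f(\mathbb{R}^n)$ is an interval with more than one point. By Theorem 1 applied to $f$ and $-f$, its endpoints are $e_j$ and $e_k=f^*$ for some $0\le j<k\le\ell+1$. Among $r_0,\dots,r_\ell$, it therefore contains exactly $r_j,\dots,r_{k-1}$. $\square$

## 3. COMPUTING THE CRITICAL VALUES OF THE PENALIZED POLYNOMIAL

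Let $\mathcal{B}$ be the set of the $N$ monomials $X^\alpha$ with all $\alpha_i\le d-2$. We use two classical facts.

**Eigenvalue theorem** [4, Chapter 2], [5, Chapter 2]. Let $u_1,\dots,u_n\in\mathbb{C}[X_1,\dots,X_n]$ have degree at most $d-2$. The polynomials $X_i^{d-1}-u_i$ form a Gröbner basis for a graded order, since their leading monomials are pairwise coprime. Hence $\mathcal{B}$ is a basis of the quotient algebra, and there are at most $N$ common zeros. The eigenvalues of multiplication by a polynomial on the quotient are exactly its values at these zeros.

**Newton–Hensel lifting** (see [8]). Suppose that $G\in\mathbb{Q}[S,X_1,\dots,X_n]^n$ vanishes at $(0,a)$, with $a\in\mathbb{Q}^n$, and that its Jacobian matrix in $X$ is invertible there. Then there is a unique $z\in\mathbb{Q}[[S]]^n$ with $z(0)=a$ and $G(S,z)=0$. Starting from $a$, $k$ steps of Newton's iteration give $z$ modulo $S^{2^k}$.

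By Lemma 1b), each $a\in\Gamma$ lifts in this way to a solution $z_a\in\mathbb{Q}[[S]]^n$ of $\nabla_Xg=0$. Define
$$P(S,T)=\prod_{a\in\Gamma}\big(T-g(S,z_a)\big),\qquad \delta=\Big\lfloor\frac{Nd}{d-D}\Big\rfloor .$$

**LEMMA 3.**

*a) $P$ is a polynomial, of degree at most $\delta$ in $S$.*

*b) For every $s>0$, the number $s\,m(s)$ is a root of $P(s,T)$. If $P(s,T)$ is square-free, it is the largest real root.*

PROOF. a) Give each $X_i$ weight $1$ and give $S$ weight $d-D$, so that $g$ has weight at most $d$. Up to a non-zero constant factor, $\partial g/\partial X_i$ equals $X_i^{d-1}-u_i$, where $u_i\in\mathbb{Q}[S,X]$ has degree at most $d-2$ in $X$ and weight at most $d-1$. Replacing $X_i^{d-1}$ by $u_i$ in a monomial lowers the degree in $X$ and does not raise the weight. Repeating this gives, for each $X^\alpha\in\mathcal{B}$,
$$gX^\alpha\equiv\sum_{X^\beta\in\mathcal{B}}M_{\alpha\beta}(S)\,X^\beta\pmod{\langle\nabla_Xg\rangle},\tag{1}$$
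where each non-zero $M_{\alpha\beta}\in\mathbb{Q}[S]$ satisfies
$$(d-D)\deg M_{\alpha\beta}\le d+|\alpha|-|\beta|.$$
The differences $|\alpha|-|\beta|$ sum to zero along any permutation of $\mathcal{B}$. So $\det(TI-M)$ has degree at most $\delta$ in $S$.

Now substitute $z_a$ for $X$ in (1). The vector $(z_a^\alpha)_\alpha$ has an entry equal to $1$, so it is an eigenvector of $M$ over $\mathbb{Q}((S))$, with eigenvalue $g(S,z_a)$. These $N$ eigenvalues are distinct, because their constant terms $-\varphi(a)$ are. Hence $P=\det(TI-M)$.

b) Set $S=s$ in (1). By the eigenvalue theorem, $g_s$ has at most $N$ complex critical points, and its values at them are exactly the roots of $P(s,T)$. One of these values is $\max_{\mathbb{R}^n} g_s=s\,m(s)$.

If $P(s,T)$ has $N$ distinct roots, then $g_s$ is injective on its critical points. Let $z$ be a critical point with $g_s(z)$ real. Then $\bar z$ is a critical point with the same value, so $z=\bar z$. Thus $z\in\mathbb{R}^n$ and $g_s(z)\le s\,m(s)$. $\square$

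Lemma 3a) justifies the following routine. The matrix $M$ is never computed.

> **PENALIZEDVALUES**
>
> **Input:** $f$ and an even integer $d\ge4$ with $d>D$.
> **Output:** the polynomial $P$.
>
> - For each $a\in\Gamma$, compute $z_a$ modulo $S^{\delta+1}$ by Newton's iteration.
> - Return $\prod_{a\in\Gamma}(T-g(S,z_a))$ modulo $S^{\delta+1}$.

## 4. THE ALGORITHM

Put $F(S,T)=P(S,ST)$. Let $q\in\mathbb{Q}[T]\setminus\{0\}$ be the leading coefficient of $F$ with respect to $S$, and let
$$R(S)=\operatorname{Res}_T\Big(F,\ q\,\frac{\partial F}{\partial T}\Big).$$

**THEOREM 2.** *The polynomial $R$ is not zero. Let $\sigma>0$ exceed all its real roots, and put $h(T)=F(\sigma,T)$. Then $h$ has a largest real root $\mu$, and*
$$f^*=\min\{e\in\mathbb{R}\mid e>\mu,\ q(e)=0\},$$
*with the convention $\min\emptyset=+\infty$.*

PROOF. The leading coefficients in $T$ of $F$ and $q\,\partial F/\partial T$ are non-zero constant multiples of $S^N$. So for $s>0$, we have $R(s)\ne0$ exactly when
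$$F(s,T)\ \text{is square-free and has no root in common with } q.\tag{2}$$

As $s\to0^+$, the roots of $P(s,T)$ tend to the $N$ distinct non-zero numbers $-\varphi(a)$. The roots of $F(s,T)$ are those of $P(s,T)$ divided by $s$. For small $s$, they are therefore simple and too large in modulus to be roots of $q$. This proves $R\ne0$.

By the choice of $\sigma$, (2) holds for all $s\ge\sigma$. Lemma 3b) gives $\mu=m(\sigma)$ and $F(s,m(s))=0$. Hence $q(m(s))\ne0$ for all $s\ge\sigma$. By Lemma 2, $\mu<f^*$, and on $[\sigma,\infty[$ the function $m$ takes every value in $[\mu,f^*[$. So $q$ has no root in $[\mu,f^*[$. This settles the case $f^*=+\infty$.

If $f^*$ is finite, divide $F(s,m(s))=0$ by $s^{\deg_SF}$ and let $s\to\infty$. This gives $q(f^*)=0$. $\square$

Theorem 2 proves the following algorithm correct. That its choice of $d$ is admissible is checked in (3) below.

> **SUPREMUM**
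>
> **Input:** $f\in\mathbb{Q}[X_1,\dots,X_n]$ of degree $D\ge1$.
> **Output:** $+\infty$ if $f^*=+\infty$; otherwise a pair $(q,i)$ such that $f^*$ is the $i$-th real root of $q$.
>
> 1. If $D\le2$, find $f^*$ by completing squares, and return $+\infty$ or $(T-f^*,1)$.
> 2. Set $d\leftarrow2\lfloor3D/4\rfloor$ and $P\leftarrow$ PENALIZEDVALUES$(f,d)$.
> 3. Form $F$, $q$ and $R=\sum_{j\le k}R_jS^j$, with $R_k\neq0$. Set $\sigma\leftarrow1+\sum_{j\le k}|R_j/R_k|$, which exceeds the real roots of $R$ by Cauchy's bound. Set $h\leftarrow F(\sigma,T)$.
> 4. Order the real roots of $qh$. If the last one is a root of $h$, return $+\infty$. Otherwise return $q$ and the rank, among the real roots of $q$, of the root that follows the last real root of $h$.

**REMARK 1.** If rationals $r_0<\dots<r_\ell$ interlace the $\ell$ real roots of $q$, then $]r_{i-1},r_i[$ isolates $f^*$. This is the output format of [16]. Producing the $r_j$ takes one call to the univariate routine FINDRATIONALS of [16], which the operation count of that paper also leaves out.

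No deterministic bound in $n$ and $D$ alone can include this step. For an odd prime $b$, the polynomial $3bX^2-X^6+6bY^2-Y^6$ has supremum $(4\sqrt2+2)b^{3/2}$, and $(4\sqrt2-2)b^{3/2}$ is a conjugate of this number. An isolating interval must have an endpoint between the two. A bounded number of operations and comparisons can only output the value at $b$ of one of finitely many rational functions. For large $b$, none of these values lies in that range.

## 5. COMPLEXITY RESULTS

Arithmetic operations and comparisons in $\mathbb{Q}$ have unit cost. We use the following bounds for univariate polynomials of degree $\mathcal{O}(k)$ over $\mathbb{Q}$.

- **Arithmetic** [7, Chapters 8–11]. A product, or the inverse of a unit modulo $S^k$, costs $\mathcal{O}(k\log^2k)$. A resultant, an evaluation at $k$ points, or an interpolation costs $\mathcal{O}(k\log^3k)$.
- **Ordering real roots.** The sign vectors taken by $t$ polynomials at the real roots of a polynomial $w\ne0$ can be listed in $\mathcal{O}(tk^2\log^3k)$ operations [15, Corollary 1]. By Thom's lemma, the signs of the derivatives of $w$ distinguish its real roots, and the order of two roots is read from these signs in $\mathcal{O}(k)$ steps [1, Chapter 2].

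**THEOREM 3.** *For every $f\in\mathbb{Q}[X_1,\dots,X_n]$ of degree $D\ge1$, the deterministic algorithm* SUPREMUM *returns $+\infty$ if $f^*$ is infinite, and otherwise a pair $(q,i)$ such that $f^*$ is the $i$-th real root of $q$. It uses $\mathcal{O}(n^5D^{4n})$ arithmetic operations and comparisons in $\mathbb{Q}$.*

PROOF. Step 1 costs $\mathcal{O}(n^3)$, so assume $D\ge3$. We have $d=4$ for $D=3$, $d=6$ for $D=4$, and $(3D-3)/2\le d\le3D/2$ in general. It follows that
$$6D/5\le d\le3D/2,\qquad \delta\le6N,\qquad (d-1)^3\le D^4.\tag{3}$$
In particular $d>D$, so Theorem 2 applies. Note also that $n\le N$.

*Step 2.* Building $\varphi$ costs $\mathcal{O}(d^2+nd)$. We then work in $A=\mathbb{Q}[S]/(S^{\delta+1})$, where one operation costs $\mathcal{O}(N\log^2N)$.

Every monomial in $X$ of $g$ or of its derivatives lies in $\mathcal{B}\cup\{X_i^{d-1},X_i^d\mid 1\le i\le n\}$. This set has at most $3N$ elements and is closed under taking divisors. So $g$, its gradient and its Hessian can be evaluated at a point of $A^n$ with $\mathcal{O}(n^2N)$ operations in $A$. Modulo $S$ the Hessian is diagonal and invertible, so Gaussian elimination solves the Newton system with $\mathcal{O}(n^3)$ operations in $A$.

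There are $N$ starting points and $\mathcal{O}(\log N)$ Newton steps for each. Multiplying the $N$ linear factors one at a time takes $\mathcal{O}(N^2)$ more operations in $A$. Step 2 thus costs $\mathcal{O}(n^2N^3\log^3N)$ operations in $\mathbb{Q}$.

*Step 3.* The polynomials $F$ and $q\,\partial F/\partial T$ are obtained in $\mathcal{O}(N^3)$ operations. Both have degree at most $7N$ in $S$, and their degrees in $T$ sum to at most $3N$. Hence $\deg R\le21N^2$. Evaluate their $\mathcal{O}(N)$ coefficients at $S=1,\dots,21N^2+1$, where the leading coefficients do not vanish. Then take the univariate resultants and interpolate. This costs $\mathcal{O}(N^3\log^3N)$. Computing $\sigma$ and $h$ costs $\mathcal{O}(N^2)$.

*Step 4.* The polynomial $w=qh$ has degree at most $2N$. List the signs of $h$ and of all derivatives of $w$ at the real roots of $w$, and sort these roots. This costs $\mathcal{O}(N^3\log^3N)$. By (2), $q$ and $h$ are coprime, so the sign of $h$ tells which factor each root belongs to.

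The total is $\mathcal{O}(n^2N^3\log^3N)$. By (3),
$$N^3\log^3N=n^3\cdot(d-1)^{3(n-1)}\cdot(d-1)^3\log^3(d-1)\le n^3\cdot D^{4(n-1)}\cdot\mathcal{O}(D^4),$$
which gives the bound $\mathcal{O}(n^5D^{4n})$. $\square$

## 6. REFERENCES

[1] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[2] J. Berthomieu, A. Ferguson, and M. Safey El Din. On the computation of asymptotic critical values of polynomial maps and applications. arXiv:2104.00913, 2021.

[3] J. Canny. Generalised characteristic polynomials. *Journal of Symbolic Computation*, 9(3):241–250, 1990.

[4] D. Cox, J. Little, and D. O'Shea. *Ideals, Varieties, and Algorithms*. Springer, third edition, 2007.

[5] D. Cox, J. Little, and D. O'Shea. *Using Algebraic Geometry*. Springer, second edition, 2005.

[6] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

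[7] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

[8] M. Giusti, G. Lecerf, and B. Salvy. A Gröbner free alternative for polynomial system solving. *Journal of Complexity*, 17(1):154–211, 2001.

[9] A. Greuet and M. Safey El Din. Probabilistic algorithm for polynomial optimization over a real algebraic set. *SIAM Journal on Optimization*, 24(3), 2014. arXiv:1307.8281.

[10] B. Hanzon and D. Jibetean. Global minimization of a multivariate polynomial using matrix methods. *Journal of Global Optimization*, 27:1–23, 2003.

[11] G. Jeronimo and D. Perrucci. A probabilistic symbolic algorithm to find the minimum of a polynomial function on a basic closed semialgebraic set. *Discrete and Computational Geometry*, 52, 2014. arXiv:1304.5558.

[12] K. Kurdyka, P. Orro, and S. Simon. Semialgebraic Sard theorem for generalized critical values. *Journal of Differential Geometry*, 56(1):67–92, 2000.

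[13] A. Meiburg. $\exists\mathbb{R}\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

[14] P. Parrilo and B. Sturmfels. Minimizing polynomial functions. *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, 60, 2003. arXiv:math/0103170.

[15] D. Perrucci. Linear solving for sign determination. *Theoretical Computer Science*, 412, 2011. Numbering as in arXiv:0911.5707.

[16] M. Safey El Din. Computing the global optimum of a multivariate polynomial over the reals. In *Proceedings of ISSAC 2008*. ACM Press, 2008.
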